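# Lie brackets and the choice of auxiliary drift in the deep BSDE filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep BSDE filter is trained along an auxiliary diffusion whose drift is chosen by the user. We ask whether, for degenerate noise, a small loss certifies the filter for every such drift. With unconstrained controls it does not. With controls that are gradients it does, provided the Lie brackets of the noise fields span the state space uniformly. If brackets of length $r\ge2$ are needed, the loss of the Euler–Maruyama scheme controls the error in the Sobolev space of order $-(1-1/r)$, uniformly in the time step. This order is optimal for every such system. For $r=2$, an $L^2$ bound is recovered by smoothing at the scale of the time step.

## 1. Introduction

Consider a hidden diffusion in $\mathbb R^d$, observed at the times $t_k=kT/K$ through a likelihood $L$:
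$$
\mathrm dS_t=\mu(S_t)\,\mathrm dt+\sigma(S_t)\,\mathrm dB_t,\qquad S_0\sim\pi_0,\qquad O_k\sim L(\cdot,S_{t_k}),\quad k=1,\dots,K.
$$
The filtering density follows the Fokker–Planck equation between observations and is multiplied by the likelihood at each of them. The deep BSDE filter of Bågmark, Andersson and Larsson [2] computes each prediction by the deep BSDE method [8]. It learns a density $w$ and a control $v$ along an auxiliary diffusion with coefficient $\sigma$ and drift $b$.

The exact filter does not depend on $b$. The error bound of [2], stated under a parabolic Hörmander condition, concerns the one drift $b_*$ that removes the control from the driver. For other drifts, a remark in [2] requires ellipticity. On the other hand, the original method [8] and the numerical study [4] correspond to $b=\mu$. This suggests a question.

*Can Lie brackets replace ellipticity, so that a small loss certifies the filter for every auxiliary drift?*

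If $b-b_*$ leaves the range of $\sigma$, no Girsanov transformation connects the two drifts. The driver then depends on components of the control that the stochastic integral does not see.

We prove the following.

1. With unconstrained controls the answer is no. The density can be changed arbitrarily on an open set without changing the loss (Proposition 2.1).
2. With gradient controls the answer is yes, if the brackets of length at most $r$ of the columns of $\sigma$ span uniformly. The error in a weighted space $H^{-(1-1/r)}$ is bounded by the square roots of the losses and of the time step (Theorem 3.5). The constant does not depend on the size or regularity of the networks.
3. The exponent is optimal for every system that needs brackets of length $r$ (Theorem 4.1). This gives a necessary and sufficient condition (Corollary 4.2). Brackets with the drift, which the parabolic condition allows, do not suffice.
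4. Theorem 3.5 holds in a finer norm that depends on the time step, and this norm cannot in general be strengthened at any frequency (Proposition 4.3).

### 1.1. Related work

**Deep BSDE approaches.** *A posteriori* estimates for BSDEs go back to Bender and Steiner [6]. For the deep BSDE method they are due to Han and Long [9], with extensions such as [13]. These results allow degenerate noise, but require a driver that is a Lipschitz function of the martingale integrand $\sigma^\top v$. That fails here. Changes of drift within the range of $\sigma$ are used in [14], and general changes are studied experimentally in [1]. The error analysis of the deep splitting filter [3] also takes $b=b_*$. Gradient controls are an established design choice [7, 15]. I know of no earlier estimate in which this constraint compensates for missing noise directions.

**Subelliptic approaches.** Comparing a function with its translates along commutators of flows is Hörmander's method [10]. The sharp gain of $1/r$ derivatives is due to Rothschild and Stein [16]. Lebeau and Michel [12, Proposition 4.1] prove a relative of Lemma 3.2 for reversible walks along exact flows on compact manifolds. We need a version for the Euler–Maruyama kernel, and prove it directly. The main new step is Proposition 3.4. The lower bound uses privileged coordinates [5].

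### 1.2. Outline of the paper

Section 2 describes the scheme and treats unconstrained controls. Section 3 proves the error bound. Section 4 proves its optimality and gives an example. Section 5 concludes.

## 2. The BSDE formulation with a general drift

### 2.1. Notation

We write $C_{\mathrm b}^\infty$ for the smooth functions that are bounded together with all their derivatives. A function or vector field is $O(\varepsilon)$ if its quotient by $\varepsilon$ lies in a fixed bounded subset of $C_{\mathrm b}^\infty$.

The columns of $\sigma$ are $\sigma_1,\dots,\sigma_d$. For $I=(i_1,\dots,i_l)$, let $\sigma_I=[\sigma_{i_1},[\dots,\sigma_{i_l}]]$ and $|I|=l$. Put
$$
\mathcal D^l(x)=\operatorname{span}\{\sigma_I(x):|I|\le l\}.
$$

Let $\lambda(\xi)=(1+|\xi|^2)^{1/2}$. A *weight* is a smooth, positive, radial function $m$ with $|\partial^\alpha m|\le C_\alpha m\lambda^{-|\alpha|}$ for all $\alpha$. If a weight depends on parameters, the $C_\alpha$ must be uniform in them. Sums, products, real powers and positive multiples of weights are weights.

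Let $\rho$ be the training density introduced below, $\omega=\rho^{1/2}$, and $|\cdot|_0$ the norm of $L^2(\mathrm dx)$. With $m(D)$ the Fourier multiplier, define
$$
\|f\|_m=|m(D)(\omega f)|_0 ,
$$
with inner product $(\cdot,\cdot)_m$. For $m=1$ this is the norm $\|f\|$ of $L^2(\rho)$. For $m=\lambda^{-s}$ it is the norm of $H^{-s}_\rho$.

### 2.2. Setting

We always assume the following.

**(S) Smoothness.** The functions $\mu,b,\sigma,\pi_0$ belong to $C_{\mathrm b}^\infty$, and the family $L(o,\cdot)$ is bounded in $C_{\mathrm b}^\infty$. The training density $\rho$ is a positive probability density with $\nabla\log\rho\in C_{\mathrm b}^\infty$.

For example, $\rho$ may be proportional to $\exp(-\sqrt{1+|x|^2})$. For the upper bound we also assume, with an integer $r\ge2$:

**(H$_r$) Brackets.** $\sum_{|I|\le r}(\sigma_I(x)\cdot\xi)^2\ge C^{-1}|\xi|^2$ for all $x,\xi\in\mathbb R^d$.

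Let $a=\sigma\sigma^\top$ and
$$
b_{*,i}=-\mu_i+\sum_j\partial_ja_{ij},\qquad c=\tfrac12\sum_{i,j}\partial_i\partial_ja_{ij}-\operatorname{div}\mu,\qquad \beta=b_*-b .
$$
The Fokker–Planck operator is then $A^*=\frac12a:\nabla^2+b\cdot\nabla+\beta\cdot\nabla+c$.

Fix observations $o_1,\dots,o_K$ and write $L_k=L(o_k,\cdot)$. The unnormalized filter is defined by $p_0=\pi_0$ and
$$
\partial_tq_k+A^*q_k=0\ \text{ on }[0,T/K],\qquad q_k(T/K)=p_k,\qquad p_{k+1}=q_k(0)L_{k+1}.
$$
Thus $q_k(0)$ is the exact prediction. By the Feynman–Kac formula and differentiation of the stochastic flow, $q_k$ and all its derivatives are bounded, uniformly in the observations.

### 2.3. Optimization formulation

Let $\tau=T/(KN)$, $h=\tau^{1/2}$ and
$$
\gamma_u(x)=x+\tau b(x)+\sigma(x)u .
$$
We always take $\tau\le1$ and $\tau\sup|c|\le\frac12$. The auxiliary chain is
$$
\mathcal X_0^0\sim\rho,\qquad \mathcal X_{n+1}^k=\gamma_{\Delta W_n^k}(\mathcal X_n^k),\qquad \mathcal X_0^{k+1}=\mathcal X_N^k,
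$$
where the $\Delta W_n^k$ are independent with law $\Gamma=\mathcal N(0,\tau I)$.

For bounded continuous $w$, $v=(v_n)_{n<N}$ and $g$, set $\mathcal Y_0=w(\mathcal X_0^k)$ and
$$
\mathcal Y_{n+1}=\big(1-\tau c(\mathcal X_n^k)\big)\mathcal Y_n-\tau(\beta\cdot v_n)(\mathcal X_n^k)+(\sigma^\top v_n)(\mathcal X_n^k)\cdot\Delta W_n^k. \tag{2.1}
$$
The residual $\mathcal R_k(w,v,g)=\mathcal Y_N-g(\mathcal X_N^k)$ is linear in $(w,v,g)$. Any sequence $(w_k,v_k)_{k<K}$ defines an approximate filter and residual norms
$$
\widehat p_0=\pi_0,\qquad \widehat p_{k+1}=w_kL_{k+1},\qquad E_k=\|\mathcal R_k(w_k,v_k,\widehat p_k)\|_{L^2(\Omega)} .
$$
The objective in [2] is the average of $E_k^2$ over the observations, there with $\pi_0$ in place of $\rho$. The *a posteriori* term in [2] is a supremum over starting points and dominates $E_k$.

Without a constraint on $v$, the objective need not determine $w$. The argument is the usual construction of an arbitrage when no market price of risk exists.

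**Proposition 2.1.** *Suppose that $\beta(x)\notin\mathcal D^1(x)$ on a nonempty open set. Then there is a ball $U$ such that, for all $\tau,k,w,v,g$ and all $f\in C_{\mathrm c}^\infty(U)$, some control $v'$ satisfies*
$$
\mathcal R_k(w+f,v',g)=\mathcal R_k(w,v,g).
$$

*Proof.* Choose a ball $U$ in that set on which $\sigma$ has constant rank. Let $\Pi$ be the orthogonal projection onto $\ker\sigma^\top$. It is smooth on $U$, and $\Pi\beta\ne0$ there. Add $\tau^{-1}(1-\tau c)f\,\Pi\beta/|\Pi\beta|^2$ to $v_0$. By (2.1), $\mathcal Y_1$ is unchanged. ∎

We call $v$ a *gradient control* if $v_n=\nabla\phi_n$ for some $\phi_n\in C^1(\mathbb R^d)$. No relation is imposed between $w$ and the different $\phi_n$.

## 3. Error analysis

In this section we assume (S) and (H$_r$), and $\tau\le\tau_0$ with $\tau_0$ sufficiently small. Constants are independent of $\tau$, and depend on a weight only through its $C_\alpha$. Two weights are central:
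$$
\theta=\frac{h\lambda^{1/r}}{1+h\lambda^{1/r}},\qquad
M=\frac{1}{\lambda^{1-2/r}+h\lambda^{1-1/r}}=\frac{\theta\,\lambda^{1/r-1}}{h}. \tag{3.1}
$$
They satisfy $\theta\le1$, $M\le1$ and $h/\theta=\lambda^{-1/r}+h\le2$.

### 3.1. Relevant inequalities

We use three standard consequences of the pseudodifferential calculus [11, Chapter 18]. Let $B$ be a differential operator of order $l$ and $V$ a real operator of order one, both with coefficients in a bounded subset of $C_{\mathrm b}^\infty$. Let $(\Delta_j)_{j\ge0}$ be a Littlewood–Paley decomposition.

- **(P1)** $\|Bf\|_m\le C\|f\|_{m\lambda^l}$.
- **(P2)** $|(Vf,f)_m|+\big|(V^2f,f)_m+\|Vf\|_m^2\big|\le C\|f\|_m^2$.
- **(P3)** $\sum_jm(2^j)^2|\Delta_jf|_0^2\asymp|m(D)f|_0^2$ and $\sum_jm(2^j)^2|[\Delta_j,V]f|_0^2\le C|m(D)f|_0^2$.

Conjugation by $\omega$ preserves these classes of operators. For (P2), note that $V+V^*$ has order zero. Hence the map $Q\mapsto QV+V^*Q$ preserves the symbol class of $m^2$, and we apply it once and twice to $m^2(D)$. For the commutator bound in (P3), commute $V$ with $\sum_j\pm m(2^j)\Delta_j$ and average over the signs.

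Write $T_uf=f\circ\gamma_u$. Fix $u_0\in(0,1]$ such that $|\mathrm D\gamma_u-I|\le\frac12$ for $|u|\le u_0$ and $\tau\le\tau_0$.

**Lemma 3.1.** *For $|u|\le u_0$ and $\|f\|_m<\infty$,*
$$
\|T_uf\|_m^2+\|T_{-u}f\|_m^2=\big(2+O(\tau+|u|^2)\big)\|f\|_m^2, \tag{3.2}
$$
$$
\sum_jm(2^j)^2\,\big|T_u\Delta_j(\omega f)-\Delta_j(\omega T_uf)\big|_0^2\le C(\tau+|u|^2)\|f\|_m^2. \tag{3.3}
$$

*Proof.* By density we may take $f\in C_{\mathrm c}^\infty$. Put $\zeta=\tau b+\sigma u$, $\varepsilon=\tau+|u|$ and $U_tf=f\circ(\mathrm{id}+t\zeta)$. Then $\partial_tU_t=V_tU_t$, where
$$
V_t=\big((I+t\mathrm D\zeta)^{-1}\zeta\big)\cdot\nabla=O(\varepsilon),\qquad \partial_tV_t=O(\varepsilon^2).
$$
By (P2), the function $G(t)=\|U_tf\|_m^2$ satisfies $|G'|\le C\varepsilon G$ and $|G''|\le C\varepsilon^2G$. Therefore
$$
G(1)=G(0)+2(\zeta\cdot\nabla f,f)_m+O(\varepsilon^2)G(0).
$$
Adding the same identity for $-u$ cancels the term linear in $u$. Applying (P2) to $b\cdot\nabla$ gives (3.2).

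For (3.3), apply the identity
$$
\Delta_jU_1-U_1\Delta_j=\int_0^1U_1U_t^{-1}[\Delta_j,V_t]U_t\,\mathrm dt
$$
to $\omega f$. The operators $U_1U_t^{-1}$ are uniformly bounded on $L^2$, and $U_t\omega=(1+O(\varepsilon))\omega$. The claim follows from (P1), (P3) and $G(t)\le CG(0)$. ∎

Let $\nu=Z^{-1}\chi\Gamma$ be the probability measure obtained from a smooth radial cutoff $0\le\chi\le1$, equal to one on $|u|\le u_0/2$ and supported in $|u|\le u_0$. Both $1-Z$ and $\|\mathrm d\nu/\mathrm d\Gamma-1\|_{L^2(\Gamma)}$ are $O(\tau)$. Define
$$
P_0f=\int T_uf\,\mathrm d\Gamma,\qquad Pf=\int T_uf\,\mathrm d\nu,\qquad \mathcal E_m(f)^2=\int\|T_uf-Pf\|_m^2\,\mathrm d\nu .
$$
Since $\nu$ is even, (3.2) gives
$$
\|Pf\|_m^2+\mathcal E_m(f)^2=\int\|T_uf\|_m^2\,\mathrm d\nu=(1+O(\tau))\|f\|_m^2. \tag{3.4}
$$

The next lemma is a subelliptic estimate for one Euler step.

**Lemma 3.2.** *If $\|f\|_m<\infty$, then $\|f\|_{m\theta}\le C\big(\mathcal E_m(f)+h\|f\|_m\big)$.*

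*Proof.* For $j\ge1$ put $\Lambda=2^j$, $F=\Delta_j(\omega f)$ and
$$
\eta_j^2=\int|T_uF-\Delta_j(\omega Pf)|_0^2\,\mathrm d\nu .
$$
By (3.3) and (P3),
$$
\sum_jm(2^j)^2\eta_j^2\le C\big(\mathcal E_m(f)^2+\tau\|f\|_m^2\big).
$$
On the block $j=0$ we have $\theta\le Ch$. It therefore suffices to prove
$$
|F|_0\le C(1+h^{-1}\Lambda^{-1/r})\,\eta_j,\qquad j\ge1. \tag{3.5}
$$

Fix a small $\delta>0$ and a length $l\le r$. Set
$$
t=(\delta/\Lambda)^{1/l},\qquad n=\lceil t/h\rceil,\qquad \varepsilon=t/n\le h .
$$
The density of $\nu$ is at least $C^{-1}h^{-d}$ on $|u|\le2h$. Averaging over $|u|\le h$, we find a point $u$ in this ball with $|T_{u+\varepsilon e_i}F-T_uF|_0\le C\eta_j$ for all $i$. Hence the diffeomorphisms
$$
\Phi_i=\gamma_{u+\varepsilon e_i}\circ\gamma_u^{-1}=\mathrm{id}+\varepsilon\,\sigma_i\circ\gamma_u^{-1}
$$
satisfy $|F\circ\Phi_i-F|_0\le C\eta_j$.

We have $\sigma_i\circ\gamma_u^{-1}=\sigma_i+O(h)$. By the discrete Grönwall inequality, the first $n$ iterates of $\Phi_i$ are $\mathrm{id}+O(t)$. Summing the increments, the $n$th iterate $\Psi_i$ satisfies
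$$
\Psi_i=\mathrm{id}+t\big(\sigma_i+O(h+t)\big),\qquad |F\circ\Psi_i-F|_0\le Cn\eta_j .
$$

If $\Psi=\mathrm{id}+sV$ and $\Psi'=\mathrm{id}+s'V'$, with vector fields $V,V'=O(1)$ and small $s,s'>0$, then Taylor's formula gives
$$
\Psi'\circ\Psi\circ(\Psi\circ\Psi')^{-1}=\mathrm{id}+ss'\big([V,V']+O(s+s')\big).
$$
By induction, for each $|I|=l$ there is a composition $\Psi_I$ of boundedly many $\Psi_i^{\pm1}$ with
$$
\Psi_I=\mathrm{id}+t^l\big(\sigma_I+O(h+t)\big).
$$
All Jacobian determinants are bounded above and below, so telescoping gives $|F\circ\Psi_I-F|_0\le Cn\eta_j$.

Now $t^l=\delta/\Lambda$, $t\le(\delta/\Lambda)^{1/r}$ and $|\nabla^iF|_0\le C\Lambda^i|F|_0$ for $i=1,2$. Expanding $F\circ\Psi_I$ to second order yields
$$
\frac\delta\Lambda|\sigma_I\cdot\nabla F|_0\le C(1+h^{-1}\Lambda^{-1/r})\eta_j+C\delta(h+\delta^{1/r})|F|_0,
$$
with $C$ independent of $\delta$. By (H$_r$), the left-hand sides, summed over $|I|\le r$, are at least $C^{-1}\delta|F|_0$. Taking $\delta$ and $\tau_0$ small proves (3.5). ∎

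We also need the Rothschild–Stein estimate in a global form without a term of order zero.

**Lemma 3.3.** *If $\omega\nabla F$ belongs to some Sobolev space $H^{-l}$, then*
$$
\|\nabla F\|_{m\lambda^{1/r-1}}\le C\|\sigma^\top\nabla F\|_m .
$$

*Proof.* Fix $m$ and $f\in C_{\mathrm c}^\infty$. Divide the estimate of Lemma 3.2 by $h$ and let $h\to0$. This gives
$$
\|f\|_{m\lambda^{1/r}}\le C\big(\|\sigma^\top\nabla f\|_m+\|f\|_m\big),
$$
which extends by density to $\|f\|_{m\lambda}<\infty$.

Suppose first that $\|\nabla F\|_m<\infty$. Apply this inequality to $f=\partial_iF$ with the weight $m/\lambda$, and commute $\partial_i$ with $\sigma^\top\nabla$:
$$
\|\nabla F\|_{m\lambda^{1/r-1}}\le C\big(\|\sigma^\top\nabla F\|_m+\|\nabla F\|_{m/\lambda}\big).
$$
By (H$_r$), each $e_i$ is a $C_{\mathrm b}^\infty$-linear combination of the $\sigma_I$ with $|I|\le r$. Expanding the brackets gives $\nabla F=B\sigma^\top\nabla F$, where $B$ has order at most $r-1$. Hence $\|\nabla F\|_{m\lambda^{1-r}}\le C\|\sigma^\top\nabla F\|_m$. The term $\|\nabla F\|_{m/\lambda}$ is now absorbed by means of $\lambda^{-1}\le\varepsilon\lambda^{1/r-1}+C_\varepsilon\lambda^{1-r}$.

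In general, apply the result with the weight $m(1+\varepsilon\lambda)^{-l'}$, for $l'$ large, and let $\varepsilon\to0$. ∎

The following inequality is the core of the paper. It shows that whatever a gradient control achieves in one step through the term $\beta\cdot v$ is paid for by the residual of that step.

**Proposition 3.4.** *Let $\psi$ and $\nabla\phi$ be bounded and continuous. Put $z=\sigma^\top\nabla\phi$ and*
$$
\ell^2=\int\|T_u\psi-P_0\psi-u\cdot z\|^2\,\mathrm d\Gamma .
$$
*Then*
$$
\|P_0\psi+\tau\beta\cdot\nabla\phi\|_M^2\le(1+C\tau)\|\psi\|_M^2+C\ell^2 .
$$

*Proof.* Put $y=P\psi$. Since $\nu$ and $\Gamma$ are centered,
$$
y-P_0\psi=\int(T_u\psi-P_0\psi-u\cdot z)\,\mathrm d(\nu-\Gamma).
$$
Thus $\|y-P_0\psi\|\le C\tau\ell$, and it suffices to prove the claim with $y$ in place of $P_0\psi$. Moreover,
$$
T_u\psi=y+u\cdot z+R(u),\qquad \int\|R\|^2\,\mathrm d\Gamma\le C\ell^2. \tag{3.6}
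$$
Set $\bar\ell=\ell+\tau\|\psi\|_M$.

*Step 1: the residual controls high frequencies.* We show that
$$
\|y\|_{\theta^2}+h\|z\|_\theta+\mathcal E_\theta(\psi)\le C\bar\ell. \tag{3.7}
$$
By (3.6), $\mathcal E_\theta(\psi)\le C(h\|z\|_\theta+\ell)$. By (3.4) and Lemma 3.2,
$$
\|y\|_{\theta^2}\le C\|\psi\|_{\theta^2}\le C\big(h\|z\|_\theta+\ell+h\|\psi\|_\theta\big). \tag{3.8}
$$

For $i=1,2$, let $\nu_i$ be the uniform distribution on $|u|\le ih$. Then $\nu_i\le C\Gamma$. Using (3.6) and $|(y,R)_\theta|\le\|y\|_{\theta^2}\|R\|$, we get
$$
\int\|T_u\psi\|_\theta^2\,\mathrm d\nu_i=\|y\|_\theta^2+\frac{i^2\tau}{d+2}\|z\|_\theta^2+O\Big(\big(\|y\|_{\theta^2}+h\|z\|_\theta+\ell\big)\ell\Big).
$$
By (3.2), both left-hand sides equal $(1+O(\tau))\|\psi\|_\theta^2$. Subtract the two identities, insert (3.8) and use Young's inequality. This gives
$$
\|\psi\|_{\theta^2}+h\|z\|_\theta\le C_1\big(\ell+h\|\psi\|_\theta\big).
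$$
Since $h/\theta=\lambda^{-1/r}+h$, there is a fixed $\lambda_0$ such that $h\theta\le\theta^2/(2C_1)$ for $\lambda\ge\lambda_0$ and $\tau\le\tau_0$. For $\lambda\le\lambda_0$ we have $h\theta\le C\tau M$. Absorbing the first part proves (3.7).

*Step 2: the potential is close to $y$.* Let $F=\phi-y$ and $\sigma_i^u=(\mathrm D\gamma_u)^{-1}\sigma_i$. The chain rule gives $\partial_{u_i}T_u\psi=\sigma_i^u\cdot\nabla T_u\psi$ in the sense of distributions. Integrate this against the density $g_\nu$ of $\nu$, integrate by parts in $u$, and use (3.6):
$$
z_i-\int R\,\partial_ig_\nu\,\mathrm du=\sigma_i\cdot\nabla y+G_i,
$$
where
$$
G_i=\Big(\int(\sigma_i^u-\sigma_i)\,\mathrm d\nu\Big)\cdot\nabla y+\int(\sigma_i^u-\sigma_i)\cdot\nabla(T_u\psi-y)\,\mathrm d\nu .
$$
Since $|\partial_ig_\nu|\,\mathrm du\le C(1+|u|/\tau)\,\mathrm d\Gamma$, the integral containing $R$ has $L^2(\rho)$ norm at most $C\ell/h$.

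We have $\sigma_i^u-\sigma_i=O(\tau+|u|)$, and its $\nu$-mean is $O(\tau)$ because $\nu$ is even. By (P1), (3.7) and $h\le2\theta$,
$$
\|G_i\|_{\theta/\lambda}\le C\big(\tau\|y\|_\theta+h\,\mathcal E_\theta(\psi)\big)\le Ch\bar\ell .
$$
With the weight $m_1=(h^{-1}+h\lambda/\theta)^{-1}$, these two bounds give $\|\sigma^\top\nabla F\|_{m_1}\le C\bar\ell$.

Apply Lemma 3.3 to $F$ with the weight $m_1$, and to $\phi$ with the weight $\theta$. By (3.1) and (3.7),
$$
\|\beta\cdot\nabla F\|_{m_1\lambda^{1/r-1}}\le C\bar\ell,\qquad \tau\|\beta\cdot\nabla\phi\|_M\le Ch\|z\|_\theta\le C\bar\ell. \tag{3.9}
$$
This is where the gradient constraint is used.

*Step 3: the energy estimate.* With $M'=M\sqrt{1-\theta}$, split
$$
(y,\beta\cdot\nabla\phi)_M=(y,\beta\cdot\nabla\phi)_{M\sqrt\theta}+(y,\beta\cdot\nabla y)_{M'}+(y,\beta\cdot\nabla F)_{M'} .
$$
The pairings are well defined, since $\lambda M'^2$ is bounded for fixed $\tau$. After multiplication by $\tau$, the first term is at most $C\|y\|_{M\theta}\bar\ell$ by (3.9). The second is at most $C\tau\|y\|_M^2$ by (P2).

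For the third term, (3.1) and $(1-\theta)h\lambda^{1/r}=\theta$ give
$$
\frac{\tau M'^2}{m_1\lambda^{1/r-1}}=M(1-\theta)(\theta+\tau\lambda)\le M\theta+\theta^2 .
$$
Its contribution is therefore at most $C(\|y\|_{M\theta}+\|y\|_{\theta^2})\bar\ell$. Together with (3.7) and (3.9), this shows
$$
\|y+\tau\beta\cdot\nabla\phi\|_M^2\le(1+C\tau)\|y\|_M^2+C\|y\|_{M\theta}\,\bar\ell+C\bar\ell^{\,2}.
$$

By (3.4) and Lemma 3.2, $\|y\|_{M\theta}\le C(\mathcal E_M(\psi)+h\|\psi\|_M)$. By Young's inequality, the right-hand side above is at most
$$
\|y\|_M^2+\mathcal E_M(\psi)^2+C\tau\|\psi\|_M^2+C\ell^2 .
$$
A last application of (3.4) completes the proof. ∎

### 3.2. Convergence

**Theorem 3.5.** *Assume (S) and (H$_r$), with an arbitrary auxiliary drift $b\in C_{\mathrm b}^\infty$. There are $C,\tau_0>0$ with the following property. For all $\tau\le\tau_0$, all observations, all $(w_k,v_k)_{k<K}$ with gradient controls, and all $k<K$,*
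$$
\|w_k-q_k(0)\|_M+\|\widehat p_{k+1}-p_{k+1}\|_M\le C\Big(\tau^{1/2}+\sum_{j=0}^kE_j\Big). \tag{3.10}
$$
*In particular, (3.10) holds in the norm of $H_\rho^{-(1-1/r)}$. The choice $w_k=q_k(0)$, $v_{k,n}=\nabla q_k(n\tau)$ gives $E_k\le C\tau^{1/2}$.*

**Remark 3.6.** The constant is uniform in the observations. Squaring (3.10) and averaging over them therefore bounds the mean square error by the training objectives.

For $r=2$ we have $M=(1+\sqrt{\tau\lambda})^{-1}$, so (3.10) is an $L^2$ bound at all frequencies up to $1/\tau$. Let $\mathcal S_\tau f=\omega^{-1}e^{-\tau^2|D|^2}(\omega f)$, a smoothing at length $\tau$. Since $e^{-\tau^2|\xi|^2}\le CM$ and $\|\mathcal S_\tau p_{k+1}-p_{k+1}\|\le C\tau$,
$$
\|\mathcal S_\tau\widehat p_{k+1}-p_{k+1}\|_{L^2(\rho)}\le C\Big(\tau^{1/2}+\sum_{j=0}^kE_j\Big).
$$

*Proof of Theorem 3.5.* Apply (3.4) with $m=1$ to indicator functions and use $\Gamma\ge Z\nu$. This shows that one Euler step maps $\rho$ to a measure that dominates $(1-C\tau)\rho$. Hence the law of every $\mathcal X_n^k$ dominates $C^{-1}\rho$.

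*Stability.* Fix $k$, omit it from the notation for the chain, and take any $(w,v,g)$ with a gradient control. Define
$$
\psi_N=g,\qquad (1-\tau c)\psi_n=P_0\psi_{n+1}+\tau\beta\cdot v_n, \tag{3.11}
$$
$$
R_n(\cdot,u)=T_u\psi_{n+1}-P_0\psi_{n+1}-u\cdot\sigma^\top v_n .
$$
By (2.1), the differences $\Xi_n=\mathcal Y_n-\psi_n(\mathcal X_n)$ satisfy
$$
\Xi_{n+1}=\big(1-\tau c(\mathcal X_n)\big)\Xi_n-R_n(\mathcal X_n,\Delta W_n). \tag{3.12}
$$
The last term has conditional mean zero, so
$$
\mathbb E\,\Xi_{n+1}^2\ge(1-C\tau)\,\mathbb E\,\Xi_n^2+\mathbb E\,R_n(\mathcal X_n,\Delta W_n)^2 .
$$
Iterating and using the lower bound on the laws gives
$$
\|w-\psi_0\|^2+\sum_{n<N}\int\|R_n(\cdot,u)\|^2\,\mathrm d\Gamma\le C\,\mathbb E\,\mathcal R_k(w,v,g)^2 .
$$
Apply Proposition 3.4 to each step of (3.11). By (P1), division by $1-\tau c$ costs a factor $1+C\tau$. The discrete Grönwall inequality and $M\le1$ give
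$$
\|w\|_M\le C\big(\|g\|_M+\|\mathcal R_k(w,v,g)\|_{L^2(\Omega)}\big). \tag{3.13}
$$

*Consistency.* Run (2.1) with $w=q_k(0)$ and $v_n=\nabla q_k(n\tau)$. By Taylor's formula and the equation for $q_k$, the differences $\Xi_n'=\mathcal Y_n-q_k(n\tau,\mathcal X_n)$ satisfy $\Xi_0'=0$ and
$$
\Xi_{n+1}'=\big(1-\tau c(\mathcal X_n)\big)\Xi_n'+\zeta_n .
$$
Here $\mathbb E\zeta_n^2\le C\tau^2$, and the conditional mean of $\zeta_n$ is bounded by $C\tau^{3/2}$. Hence $\mathbb E|\Xi_{n+1}'|^2\le(1+C\tau)\mathbb E|\Xi_n'|^2+C\tau^2$. The residual with terminal function $p_k$ thus has norm at most $Ch$. This proves the last assertion.

*Recursion.* Apply (3.13) to the difference between $(w_k,v_k,\widehat p_k)$ and the exact triple:
$$
\|w_k-q_k(0)\|_M\le C\big(\|\widehat p_k-p_k\|_M+E_k+h\big).
$$
By (P1), $\|\widehat p_{k+1}-p_{k+1}\|_M\le C\|w_k-q_k(0)\|_M$. Induction from $\widehat p_0=p_0$ proves (3.10). Finally, $M\ge\frac12\lambda^{1/r-1}$. ∎

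## 4. Optimality

### 4.1. The Sobolev exponent

The lower bound needs only (S), and applies to each drift separately.

**Theorem 4.1.** *Let $r\ge2$ and $0\le s<1-1/r$. Suppose that $\beta(x_0)\notin\mathcal D^{r-1}(x_0)$ at one point $x_0$. Fix $\tau$, a pair $(w_0,v_0)$ with gradient control, and $\delta>0$. One can add $C_{\mathrm c}^\infty$ functions to $w_0$ and to the first potential so that $E_0$ changes by at most $\delta$, while the new $w_0$ satisfies*
$$
\|w_0-q_0(0)\|_{H^{-s}_\rho}\ge1/\delta .
$$

*Proof.* We first find coordinates $y$ centered at $x_0$ and integers $\kappa_i\in\{1,\dots,r\}$ such that:

- **(a)** $|\sigma^\top\nabla y_i|\le C\varepsilon^{\kappa_i-1}$ on the box $\{|y_l|\le\varepsilon^{\kappa_l}\text{ for all }l\}$, for small $\varepsilon$;
- **(b)** $(\beta\cdot\nabla y_i)(x_0)\neq0$ for some $i$ with $\kappa_i=r$.

If $\sigma(x_0)=0$, take $y=x-x_0$ and all $\kappa_i=r$.

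Otherwise, say $\sigma_1(x_0)\ne0$. Put $\eta(x)=\sigma_1(x_0)\cdot(x-x_0)$ and adjoin the fields $\eta^{r-1}e_i$ to the columns of $\sigma$. Brackets of length less than $r$ that contain a new field vanish at $x_0$. On the other hand, $\operatorname{ad}_{\sigma_1}^{r-1}(\eta^{r-1}e_i)(x_0)$ is a nonzero multiple of $e_i$. The enlarged family thus has step $r$ at $x_0$, with the same space $\mathcal D^{r-1}(x_0)$.

We now use the existence of privileged coordinates [5, Sections 4–5]. For a family of step $r$ at $x_0$, there are coordinates $y$ centered at $x_0$ and degrees $\kappa_i\in\{1,\dots,r\}$ with two properties:

- The brackets of length at most $l$ span exactly $\operatorname{span}\{\partial_{y_i}:\kappa_i\le l\}$ at $x_0$.
- For each field $V$ of the family, the Taylor series of $V\cdot\nabla y_i$ contains only monomials of weighted degree at least $\kappa_i-1$.

These give (b) and (a), respectively.

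Choose $0\ne\varphi\in C_{\mathrm c}^\infty((-1,1)^d)$ and set
$$
\phi_\varepsilon=\varphi(y_1/\varepsilon^{\kappa_1},\dots,y_d/\varepsilon^{\kappa_d}),\qquad f_\varepsilon=\frac{\beta\cdot\nabla\phi_\varepsilon}{1-\tau c},\qquad Q=\sum_i\kappa_i .
$$
By (a), $\|\sigma^\top\nabla\phi_\varepsilon\|\le C\varepsilon^{Q/2-1}$. By (b), in the rescaled variables $\varepsilon^rf_\varepsilon$ converges uniformly to a nonzero directional derivative of $\varphi$. Hence $\|f_\varepsilon\|\ge C^{-1}\varepsilon^{Q/2-r}$. Also $\|f_\varepsilon\|_\lambda\le C\varepsilon^{Q/2-2r}$. The interpolation inequality $\|f\|^{1+s}\le\|f\|_{\lambda^{-s}}\|f\|_\lambda^s$ gives
$$
\|f_\varepsilon\|_{H^{-s}_\rho}\ge C^{-1}\varepsilon^{Q/2-r(1-s)} .
$$

Add $t\tau f_\varepsilon$ to $w_0$ and $t\phi_\varepsilon$ to the first potential. By (2.1), $\mathcal Y_1$ changes by $t(\sigma^\top\nabla\phi_\varepsilon)(\mathcal X_0)\cdot\Delta W_0$. So $E_0$ changes by at most $Cth\varepsilon^{Q/2-1}$. Choose $t$ to make this equal to $\delta$. The change in $w_0$ then has norm at least $C^{-1}\delta h\,\varepsilon^{1-r(1-s)}$, which tends to infinity as $\varepsilon\to0$. ∎

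**Corollary 4.2.** *Let $\frac12\le s<1$ and let $\sigma$ be periodic. The following are equivalent.*

1. *For every $b\in C_{\mathrm b}^\infty$, the bound (3.10) holds for gradient controls in the norm of $H^{-s}_\rho$.*
2. *The brackets of length at most $1/(1-s)$ of the columns of $\sigma$ span $\mathbb R^d$ at every point.*

*Proof.* Let $r=\lfloor1/(1-s)\rfloor$. By periodicity, statement 2 implies (H$_r$), and Theorem 3.5 applies since $1-1/r\le s$. Conversely, if $\mathcal D^r(x_0)\ne\mathbb R^d$, take $b=b_*-e$ with a constant vector $e\notin\mathcal D^r(x_0)$. Then apply Theorem 4.1 with $r+1$ in place of $r$. ∎

Periodicity serves only to make the bracket condition uniform. For $0\le s<\frac12$, Theorem 4.1 shows that statement 1 forces $\sigma$ to be invertible everywhere.

### 4.2. The full weight

**Proposition 4.3.** *Let $r\ge2$, $d=2$, $\sigma_1=e_1$, $\sigma_2=\sin^{r-1}(x_1)e_2$, $\mu=-e_2$ and $b=0$, so that (H$_r$) holds. If (3.10) holds with a weight $m=m_\tau$ in place of $M$, uniformly in $\tau$, then $m\le CM$.*

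*Proof.* Here $c=0$ and $\beta=e_2$. Adding large multiples of a pair $(w,v)$ to the exact solution, we deduce from (3.10) that
$$
\|w\|_m\le C\|\mathcal R_0(w,v,0)\|_{L^2(\Omega)}
$$
for gradient controls. This extends to complex pairs.

Fix $0\ne\varphi\in C_{\mathrm c}^\infty(\mathbb R)$. For large $\Lambda$ put
$$
f=\varphi(\Lambda^{1/r}x_1)e^{\mathrm i\Lambda x_2},\qquad \vartheta=h\Lambda^{1/r}.
$$
For a function $G$ equal to $e^{\mathrm i\Lambda x_2}$ times a function of $x_1$, let $|G|_*$ be its norm in $L^2(\mathrm dx_1)$. The first marginal of $\rho$ is positive and log-Lipschitz, hence bounded. The first coordinate of the chain is a Gaussian random walk, so $\mathbb E|G(\mathcal X_n)|^2\le C|G|_*^2$.

Since $|(\nabla-\mathrm i\Lambda e_2)(\omega f)|_0\le C\Lambda^{1/r}|\omega f|_0$, we have $\|f\|_m\ge C^{-1}m(\Lambda)|f|_*$. It therefore suffices to find a gradient control with
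$$
\|\mathcal R_0(f,v,0)\|_{L^2(\Omega)}\le CM(\Lambda)|f|_* .
$$
Bounded frequencies are then covered by the definition of a weight.

Note that $h|\sigma^\top\nabla f|_*\le C\vartheta|f|_*$. If $\vartheta\ge1$, take $\phi_0=f/(\mathrm i\tau\Lambda)$ and all other potentials zero. The residual has norm at most $C\vartheta(\tau\Lambda)^{-1}|f|_*$, and $\vartheta/(\tau\Lambda)\asymp M(\Lambda)$.

Let $\vartheta<1$. Write $y=\Lambda^{1/r}x_1$ and $\zeta=\Lambda^{1/r}u$. Then
$$
T_uf=e^{\mathrm i\Lambda x_2}\varphi(y+\zeta_1)e^{\mathrm i\zeta_2S(y)},\qquad S(y)=\Lambda^{1-1/r}\sin^{r-1}(\Lambda^{-1/r}y).
$$
Here $|S|+|S'|\le C(1+|y|)^{r-1}$, and $\zeta\sim\mathcal N(0,\vartheta^2I)$ under $\Gamma$. Taylor's formula in $\zeta$ gives
$$
\int|T_uf-P_0f-u\cdot\sigma^\top\nabla f|_*^2\,\mathrm d\Gamma\le C\vartheta^4|f|_*^2,\qquad h|\sigma^\top\nabla(P_0f-f)|_*\le C\vartheta^3|f|_* .
$$

Let $n_0=\lceil\vartheta^{-2}\rceil$, which is at most $N$ once $\Lambda^{2/r}\ge K/T$. Set
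$$
\alpha_n=(1+\mathrm i\tau\Lambda)^{-n}(1-n/n_0)_+,\qquad \psi_n=\alpha_nf,\qquad \phi_n=\frac{\psi_n-P_0\psi_{n+1}}{\mathrm i\tau\Lambda}.
$$
Then (3.11) holds with $\psi_0=f$ and $g=0$. For $n<n_0$,
$$
\mathrm i\tau\Lambda(\phi_n-\psi_{n+1})=n_0^{-1}(1+\mathrm i\tau\Lambda)^{-n}f-\alpha_{n+1}(P_0f-f),
$$
so $h|\sigma^\top\nabla(\phi_n-\psi_{n+1})|_*\le C\vartheta^3(\tau\Lambda)^{-1}|f|_*$. By (3.12) and $\sum_{n\ge1}|\alpha_n|^2\le(\tau\Lambda)^{-2}$,
$$
\mathbb E|\mathcal R_0(f,v,0)|^2\le C\sum_{n<n_0}\Big(|\alpha_{n+1}|^2\vartheta^4+\frac{\vartheta^6}{(\tau\Lambda)^2}\Big)|f|_*^2\le C\frac{\vartheta^4}{(\tau\Lambda)^2}|f|_*^2 .
$$
Finally, $\vartheta^2/(\tau\Lambda)=\Lambda^{2/r-1}\asymp M(\Lambda)$. ∎

### 4.3. Example: a vehicle in a current

Let $(x_1,x_2)$ be the position and $x_3$ the heading. Put $\mathbf t=(\cos x_3,\sin x_3,0)$ and
$$
\mu=\mathbf t+e_1,\qquad \sigma_1=e_3,\qquad \sigma_2=\alpha\mathbf t,\qquad \sigma_3=0 .
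$$
Take the customary drift $b=\mu$. Then $c=0$ and $\beta=-2\mu$, which lies outside $\mathcal D^1$ wherever $\sin x_3\ne0$. By Proposition 2.1, the loss with unconstrained controls does not determine the prediction.

If the speed is noisy, that is, $\alpha\ne0$, then (H$_2$) holds. With gradient controls the loss certifies the prediction in $H^{-1/2}_\rho$, and in no $H^{-s}_\rho$ with $s<\frac12$. After smoothing at length $\tau$, it certifies the filter in $L^2(\rho)$.

If $\alpha=0$, the parabolic Hörmander condition still holds, through $[\sigma_1,\mu]$ and $[\sigma_1,[\sigma_1,\mu]]$. Yet for any $F\in C_{\mathrm c}^\infty(\mathbb R^2)$, adding $F(x_1,x_2)$ to the first potential and $\tau\beta\cdot\nabla F$ to $w$ leaves the residual unchanged. So under the parabolic condition alone, even gradient controls need not identify the prediction.

## 5. Conclusion and outlook

For degenerate noise, the freedom to choose the auxiliary drift depends on how the control is parameterized. Unconstrained controls can hide arbitrary errors. Gradient controls give an error bound for every drift when the noise fields are uniformly bracket generating, at a cost of exactly $1-1/r$ derivatives.

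The analysis assumes bounded coefficients and a training density with bounded logarithmic gradient, which excludes a Gaussian $\rho$. Its constants depend on $d$ and $K$, and it does not address whether training finds a small loss. It remains open whether Theorem 3.5 holds for a single drift when only $\beta$ is assumed to be a $C_{\mathrm b}^\infty$-combination of brackets of length at most $r$.
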